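\documentclass[]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Learning to Satisfy Temporal Logic Specifications in One Run for Trap-Free Nonlinear Systems with a Recovery Policy}
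\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when a continuous-time control-affine system with unknown locally Lipschitz drift can be made to satisfy a linear temporal logic (LTL) formula on its first run. We assume exact measurements, disjoint compact target regions, and a recovery policy that returns the state to some compact subset of the safe set. We also assume that there are no traps, meaning that a controller with the true model could enforce the formula from every state of a closed invariant set containing the initial state. Under these assumptions we give a learning policy that satisfies every formula in the recurrence class, which contains syntactically co-safe LTL (scLTL). It needs no excitation, basis functions, Lipschitz bound, or small approximation error. The same policy satisfies an arbitrary LTL formula if the model-based controller can be chosen to be robust. For every automaton outside the recurrence class, we show that the guarantee fails without robustness for all deterministic learners. Finally, when an scLTL task is repeated from a fixed initial state, a variant of the policy is near-optimal in all but a vanishing fraction of the executions.
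\end{abstract}

\section{Introduction}
Temporal logics make it possible to ask more of a control system than stability. When a model is available, a linear temporal logic (LTL) formula can be enforced by translating it into an automaton and solving a game on a finite abstraction of the dynamics \cite{Belta_book,Tabuada_book}. Such methods can be made \emph{robustly complete}: they find a controller whenever one exists for a slightly perturbed system \cite{Liu17,LiSunLiu}. Much less is understood when the dynamics must be learned during the very run that has to satisfy the formula.

Cohen and Belta \cite{CohenBelta21} studied this problem for control-affine systems with unknown drift and syntactically co-safe LTL (scLTL) formulas. They select an accepting word, attach a reach-avoid optimal control problem to each of its letters, and solve these problems online with an actor-critic scheme. Their main result \cite[Thm.~3]{CohenBelta21} guarantees satisfaction if the value functions are continuously differentiable, two excitation conditions and several gain inequalities hold, and a residual constant $\iota$ is sufficiently small. They point out three remaining issues. The condition on $\iota$ cannot be verified, the method is not complete, and general LTL formulas are not covered.

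Later work has addressed parts of these issues. Safeguarding controllers make \emph{safety} independent of the learning process \cite{CohenBelta23}, and actor-critic designs have been extended to B\"uchi automata \cite{CohenSerlin23} and to tracking tasks \cite{Kanellopoulos21}. In these designs, progress towards acceptance still depends on the accuracy of the learned approximations. Spatiotemporal tubes enforce $\omega$-regular properties without approximation, but for pure-feedback systems with sign-definite input gains \cite{STT}. Other guarantees rely on a parametric model \cite{Dorsey26}, on a compact model class with a robust control oracle \cite{Ho21}, or on known kernel norm bounds and an initial safe set \cite{Hashimoto22,Prajapat25}. For finite Markov decision processes, optimistic learning has been applied to LTL \cite{FuTopcu14}, and only finite-horizon formulas admit sample bounds that are uniform over the transition probabilities \cite{Yang22}.

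In this paper, we characterize the specifications for which a model is unnecessary. We assume exact measurements, compact target regions, and a \emph{recovery policy} that brings the state back to some, possibly unknown, compact subset of the safe set. In a bounded workspace with unconstrained inputs, such a policy is explicit under the strict control barrier function condition. We call a specification \emph{realizable} if a controller that knows the drift can enforce it from every state of a closed invariant set containing the initial state. Our results are as follows.
\begin{enumerate}
\item One learning policy satisfies every realizable specification in the recurrence class, which includes scLTL, and every robustly realizable LTL specification (Theorem~\ref{thm:main}). The drift need only be locally Lipschitz, the system may be underactuated, and the policy is not told which accepting words are dynamically feasible.
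\item For repeated scLTL tasks, a variant comes within any $\varepsilon>0$ of the best cost that a model-based controller can guarantee for the whole formula, in all but a vanishing fraction of the executions (Theorem~\ref{thm:opt}).
\item For \emph{every} automaton outside the recurrence class there is a realizable family of systems that no deterministic learner can handle (Theorem~\ref{thm:converse}). The recovery policy cannot be dispensed with either (Proposition~\ref{prop:norecovery}).
\end{enumerate}
For compact targets, our hypotheses follow from those of \cite[Thm.~3]{CohenBelta21}, and for scLTL they are also necessary (Remarks~\ref{rem:compare} and~\ref{rem:necessary}). Our policy is not the actor-critic of \cite{CohenBelta21}. It solves finite games whose size is exponential in the state dimension, and we make no claim of computational efficiency.

Several ingredients are borrowed. Treating untried actions as winning is the optimism of R-max \cite{Rmax}, and searching through a dense family of controllers goes back to M{\aa}rtensson \cite{Martensson85}. The passage from robust controllers to finite games follows the idea of \cite{Liu17}. Deducing robustness from compactness is standard for well-posed hybrid systems \cite{Teel_book}, and our explicit recovery policy is a form of the safeguard in \cite{CohenBelta23}. To our knowledge, the resulting single-run guarantee and its exact boundary are new.

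Section~\ref{sec:prelim} recalls automata and games, and Sections~\ref{sec:formulation} and~\ref{sec:hybrid} set up the problem. Section~\ref{sec:robust} shows that robustness is automatic for recurrence specifications. Section~\ref{sec:RL} contains the policy and the main theorem, and Section~\ref{sec:sharp} proves the converses. Examples and concluding remarks are in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\Int$, $\cl$, and $\partial$ for interior, closure, and boundary. The Euclidean norm is $\|\cdot\|$, and $B(x,\delta)$ is the closed ball of radius $\delta$ about $x$. We set $\dist(x,\emptyset)=\infty$ and $a_+\triangleq\max\{a,0\}$. Gradients are row vectors.

\subsection{Specifications and Automata}
\begin{definition}[Automaton]\label{def:aut}
An automaton is a tuple $\cA=(S,s_0,O,p,S_f,\cS)$. Here $S$ is a finite set of states, all reachable from $s_0$, and $O$ is a finite set of observations. The transition map $p:S\times O\to S$ is partial and satisfies
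\begin{equation}\label{eq:stutter}
p(p(s,o),o)=p(s,o)
\end{equation}
whenever $p(s,o)$ is defined. The states in $S_f\subseteq S$ are \emph{terminal} and have $p(s,o)=s$ for all $o$, and $\cS$ is a family of subsets of $S\setminus S_f$. An observation $o$ is \emph{forbidden} at $s$ if $p(s,o)$ is undefined, and \emph{active} at $s$ if $p(s,o)$ is defined and differs from $s$.
\end{definition}

A \emph{run} is a sequence of states, each of which repeats its predecessor or follows from it by a transition. It is \emph{accepted} if it reaches $S_f$, or if it is infinite and the set of states occurring infinitely often belongs to $\cS$.

Condition \eqref{eq:stutter} says that consecutive visits to one region count once. An scLTL formula yields an automaton with $\cS=\emptyset$. For a general LTL formula, take a deterministic Muller automaton \cite{GTW}, store the last observation in the state, and ignore its repetitions. The singletons in $\cS$ then encode the verdict on words whose last observation persists forever.

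A \emph{cycle} is a nonempty set $C\subseteq S\setminus S_f$ that is strongly connected by transitions within $C$, and singletons count as cycles. A cycle is \emph{accepting} if $C\in\cS$ and \emph{rejecting} otherwise. If an infinite run avoids $S_f$, the states it visits infinitely often form a cycle.

\begin{definition}[Recurrence automaton]
$\cA$ is a recurrence automaton if no accepting cycle is contained in a rejecting cycle.
\end{definition}

This is Landweber's criterion for recognizability by a deterministic B\"uchi automaton \cite{Landweber69}, and it describes the recurrence class of \cite{MannaPnueli}. It holds for all scLTL formulas and for formulas such as $\square\Diamond o_1\wedge\square\Diamond o_2\wedge\square\neg o_3$. It fails for $\Diamond\square\neg o_1$.

\subsection{Finite Games}
We use the following classical result.

\begin{theorem}[\cite{BuchiLandweber69,GTW}]\label{thm:BL}
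Consider a two-player game on a finite graph whose positions are labeled by $S$. Suppose that some positions end the game with a prescribed winner, and that the first player wins an infinite play exactly when the set of labels seen infinitely often is in $\cS$. Then the positions from which the first player has a winning strategy can be computed, together with a finite-memory winning strategy.
\end{theorem}

\section{Problem Formulation}\label{sec:formulation}
We study the system
\begin{equation}\label{eq:dyn}
\dot x=f(x)+g(x)u,\qquad x(0)=x_0,
\end{equation}
with $x\in\R^n$ and $u\in U$, where $U\subseteq\R^m$ is a known nonempty set. The maps $f$ and $g$ are locally Lipschitz, and the drift $f$ is \emph{unknown}. The state must remain in an open workspace $\Omega\subseteq\R^n$, which may be all of $\R^n$. Each $o\in O$ labels a region of interest (ROI) $\cR_o\subset\R^n$.

\begin{assumption}\label{as:ROI}
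The ROIs are closed, pairwise disjoint, and have nonempty interiors. If $o$ is active at some state, then $\cR_o$ is a compact subset of $\Omega$.
\end{assumption}

A \emph{model-free policy} is a deterministic rule that computes the input from exact past measurements of the state and the observations. It may use $g$, $\Omega$, $\cA$, and the ROIs, but not $f$.

\begin{problem}\label{prob:main}
Find a model-free policy under which the trajectory of \eqref{eq:dyn} satisfies the specification $\cA$, without resets or previously recorded data.
\end{problem}

\section{Hybrid Systems Formulation}\label{sec:hybrid}
\subsection{The Product System}
Let $\Omega_s$ be the open set obtained from $\Omega$ by removing the ROIs forbidden at $s$. The set of \emph{safe states} is
\[
\cZ\triangleq\{(x,s):s\in S,\ x\in\Omega_s\},
\]
and we assume that $\xi_0\triangleq(x_0,s_0)\in\cZ$. As in \cite{Bisoffi18,CohenBelta21}, we couple the plant and the automaton in a hybrid system:
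\begin{subequations}\label{eq:H}
\begin{align}
\dot x&=f(x)+g(x)u, &&x\notin\Int\cR_o\text{ for all active }o,\\
s^+&=p(s,o), &&x\in\cR_o,\ o\text{ active at }s.
\end{align}
\end{subequations}
Flows keep $s$ fixed, jumps keep $x$ fixed, and solutions stop on reaching $S_f$. On the boundary of an active ROI both flowing and jumping may be possible, and our guarantees hold for either choice. A solution \emph{satisfies} $\cA$ if it stays in $\cZ$ and either reaches $S_f$, or exists for all $t\geq0$ with the set of automaton states occupied at arbitrarily large times belonging to $\cS$.

By \eqref{eq:stutter} and Assumption~\ref{as:ROI}, every jump ends in the set
\[
\cJ\triangleq\{(x,p(s,o)):s\in S,\ o\text{ active at }s,\ x\in\cR_o\},
\]
which is a compact subset of $\cZ$. Moreover, consecutive jumps occur in different ROIs.

Throughout, $\cX\subseteq\cZ$ is a set that contains $\xi_0$, is closed relative to $\cZ$, and is \emph{invariant}: under any input, a solution starting in $\cX$ remains in $\cX$ for as long as it remains in $\cZ$. One may always take $\cX=\cZ$. A smaller set, which may depend on $f$ and need not be known, weakens the hypotheses below.

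\subsection{Realizability}
A controller that knows $f$ receives no new information between jumps. It can therefore be described by the input segments that it applies until the next jump. A \emph{move} is a pair $a=(u,T)$ with $T>0$ and $u\in L^2([0,T];U)$. To discuss performance we fix a running cost
\[
r(x,s,u)\triangleq q(x,s)+u^TRu,
\]
where $q\geq0$ is continuous on $\cZ$ and $R$ is positive semidefinite. Barrier terms such as those in \cite{CohenBelta21} may be included in $q$. If only correctness is of interest, take $r=0$.

\begin{definition}[Moves and responses]\label{def:move}
Let $(x,s)\in\cZ$ with $s\notin S_f$, let $\delta\geq0$, and let $z$ solve \eqref{eq:dyn} from $x$ under the move $a=(u,T)$.
\begin{enumerate}
\item The move is \emph{$\delta$-admissible in} a compact set $\cK\subset\cZ$ if there is $\bar t\in[0,T]$ such that $z$ exists and $B(z(t),\delta)\times\{s\}\subseteq\cK$ on $[0,\bar t]$, and either $\bar t=T$ or $B(z(\bar t),\delta)\subset\Int\cR_o$ for an active $o$. It is \emph{admissible} if it is $0$-admissible in some $\cK$.
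\item A \emph{$\delta$-response} to such a move is a continuous path $y:[0,\tau]\to\R^n$, with $\tau\leq T$ and $\|y-z\|\leq\delta$, that avoids the interiors of the active ROIs for $t<\tau$. It must end in one of two ways. Either $y(\tau)\in\cR_o$ for an active $o$ and the \emph{end state} is $(y(\tau),p(s,o))$, or $\tau=T$ and the end state is $(y(T),s)$. The response carries a \emph{charge}, which is any number within $\delta$ of $\int_0^\tau r(z,s,u)\,dt$.
\end{enumerate}
\end{definition}

Necessarily $\tau\leq\bar t$. A \emph{strategy} selects the next move from the history so far. A \emph{$\delta$-play} alternates these moves with $\delta$-responses whose end states lie in $\cX$, and it stops only on reaching $S_f$. Responses and plays with $\delta=0$ are called \emph{exact}, and exact plays are solutions of \eqref{eq:H}.

\begin{definition}[Realizability]\label{def:real}
$\cA$ is \emph{realizable on} $\cX$ if from every state of $\cX$ there is a strategy whose exact plays use admissible moves and satisfy $\cA$.

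A strategy is \emph{$(\delta,\cK,\cM)$-robust} from a set of states if $\delta>0$, $\cM$ is a finite set of moves, and in all $\delta$-plays from that set its moves belong to $\cM$ and are $\delta$-admissible in $\cK$. We call $\cA$ \emph{robustly realizable on} $\cX$ if from every compact $\cK_0\subseteq\cX$ there is such a strategy whose $\delta$-plays all have accepted runs. The triple $(\delta,\cK,\cM)$ may depend on $\cK_0$.
\end{definition}

In both notions the strategy may depend on $f$. Realizability says that $\cX$ contains no traps. Robust realizability asks for a controller that uses finitely many input segments and tolerates a small prediction error on each.

\subsection{Recovery}
Exploration may bring the state close to the boundary of the safe set. Our only prior knowledge is a way to retreat from it.

\begin{assumption}[Recovery]\label{as:rec}
A model-free policy is available that produces an admissible move from every nonterminal state of $\cX$. The end states of the exact responses to these moves lie in one compact set $\cK_r\subset\cZ$.
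\end{assumption}

The policy may use feedback and may decide online when to stop. Its move is the input that it generates in the absence of jumps. The set $\cK_r$ may be arbitrarily large, may depend on $f$, and need not be known. Since $\cJ$ is compact, only the responses without a jump have to be checked. The next proposition gives an explicit recovery policy.

\begin{proposition}\label{prop:safeguard}
Let Assumption~\ref{as:ROI} hold and $U=\R^m$. Suppose that for each $s\notin S_f$ the set $\Omega_s=\{h_s>0\}$ is bounded, $\nabla h_s$ is locally Lipschitz, and on $\partial\Omega_s$
\begin{equation}\label{eq:CBF}
\nabla h_s(x)g(x)=0\implies\nabla h_s(x)f(x)>0.
\end{equation}
Then applying $u=g(x)^T\nabla h_s(x)^T/h_s(x)$ for one unit of time satisfies Assumption~\ref{as:rec} with $\cX=\cZ$.
\end{proposition}

\begin{proof}
Put $\alpha=\nabla h_sf$ and $\beta=\|\nabla h_sg\|^2$. The open sets $\{\alpha+\kappa\beta>0\}$ increase with $\kappa>0$ and cover the compact set $\partial\Omega_s$, so one of them contains it. By compactness of $\cl\Omega_s$, there are $c>0$ and $\eta\in(0,1/\kappa]$ such that $\alpha+\kappa\beta\geq c$ wherever $0<h_s\leq\eta$. At such points $\dot h_s=\alpha+\beta/h_s\geq c$. Hence
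\[
h_s(x(t))\geq\min\{\eta,\,h_s(x(0))+ct\}.
\]
The solution therefore exists in $\Omega_s$ on $[0,1]$ and ends in the compact set $\{h_s\geq\min\{\eta,c\}\}$.
\end{proof}

If $\nabla h_sg\neq0$ on $\partial\Omega_s$, as assumed in \cite{CohenBelta23}, then \eqref{eq:CBF} holds for every drift.

\section{Robustness of Recurrence Specifications}\label{sec:robust}
We first show that an open goal that can be reached exactly can also be reached robustly. To describe goals, extend the state of a play to
\[
\zeta=(\xi,\Sigma,b)\in\cY\triangleq\cX\times2^S\times\R.
\]
Each response replaces $\xi$ by its end state, inserts the new automaton state into $\Sigma$, and adds its charge to $b$. The result is called its \emph{outcome}. Topological notions below are relative to $\cY$.

\begin{lemma}\label{lem:reach}
Let Assumption~\ref{as:ROI} hold, let $\cT\subseteq\cY$ be open, and let $\cY_0\subseteq\cY$ be compact. Suppose that from each point of $\cY_0$ some strategy reaches $\cT$ in every exact play, using admissible moves. Then there are $(\delta,\cK,\cM)$ and a strategy that reaches $\cT$ in every $\delta$-play from $\cY_0$ and is $(\delta,\cK,\cM)$-robust until it does so.
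\end{lemma}

\begin{proof}
Call a subset of $\cY$ \emph{good} if the conclusion holds for it. A finite union of good sets is good, since we may take the smallest $\delta$ and the unions of the sets $\cK$ and $\cM$. Let $G$ be the union of all open good sets. Then $\cT\subseteq G$, and every compact subset of $G$ lies in an open good set. It suffices to prove $\cY_0\subseteq G$.

We claim that if a move $a$ is admissible at $\zeta$ and all of its exact outcomes lie in $G$, then $\zeta\in G$. Let $z$ and $\bar t$ be as in Definition~\ref{def:move}. The sets $\Omega_s$ and $\Int\cR_o$ are open, and solutions depend continuously on the initial state. Hence there is a compact $\cK\subset\cZ$ such that, for all small $\delta$, the move $a$ is $\delta$-admissible in $\cK$ at all points near $\zeta$.

Now let $\zeta_k\to\zeta$ and $\delta_k\to0$, and let $y_k$ be a $\delta_k$-response to $a$ at $\zeta_k$, of duration $\tau_k\leq\bar t$. Pass to a subsequence along which $\tau_k\to\tau$ and all responses end in the same way, with the same observation if they jump. We have $\sup_{[0,\tau_k]}\|y_k-z\|\to0$. Since $\cR_o$ and $\R^n\setminus\Int\cR_o$ are closed, $z|_{[0,\tau]}$ is an exact response at $\zeta$ that also ends in this way. The end states and charges converge, so the outcomes converge to its outcome.

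Taking $\zeta_k=\zeta$ and $\delta_k=0$ shows that the exact outcomes at $\zeta$ form a compact set. They therefore lie in an open good set $N$. The general case then shows, by contradiction, that for some $\delta>0$ all outcomes of $\delta$-responses that start near $\zeta$ and end in $\cX$ lie in $N$. Playing $a$ and then the strategy for $N$ shows that a neighborhood of $\zeta$ is good, which proves the claim.

Suppose that some $\zeta\in\cY_0$ is not in $G$. By the claim, every admissible move at a point outside $G$ has an exact outcome outside $G$. The assumed strategy from $\zeta$ then has an exact play that never enters $G$, and hence never enters $\cT$. This is a contradiction.
\end{proof}

A recurrence condition is met by reaching an open goal again and again. Recovery lets each repetition start in the same compact set.

\begin{proposition}\label{prop:robust}
Let Assumptions~\ref{as:ROI} and~\ref{as:rec} hold. If a recurrence automaton is realizable on $\cX$, then it is robustly realizable on $\cX$.
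\end{proposition}

\begin{proof}
Given a compact $\cK_0\subseteq\cX$, choose an open set $N\supseteq\cK_0\cup\cK_r$ whose closure is a compact subset of $\cZ$. Let $\cT$ consist of the points $(\xi,\Sigma,b)$ such that either $\xi$ is terminal, or $\xi\in N$ and $\Sigma$ contains an accepting cycle. This set is open. Let $\cY_0=(\cX\cap\cl N)\times\{\emptyset\}\times\{0\}$, which is compact.

From a point of $\cY_0$, follow a strategy given by realizability. After finitely many moves, each exact play has either terminated or has $\Sigma$ containing an accepting cycle. In the second case, one recovery move leads into $\cT$. Hence Lemma~\ref{lem:reach} applies.

Restart the resulting strategy, with $\Sigma=\emptyset$ and $b=0$, whenever a nonterminal point of $\cT$ is reached. Every restart occurs in $\cY_0$, so the same $(\delta,\cK,\cM)$ serves throughout. A $\delta$-play that does not terminate consists of infinitely many nonempty phases, each of which visits all states of an accepting cycle. Let $C$ be the cycle of states visited infinitely often. Late phases visit only states of $C$, so $C$ contains an accepting cycle. Since $\cA$ is a recurrence automaton, $C\in\cS$.
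\end{proof}

\section{Reinforcement Learning-based Solution}\label{sec:RL}
The policy in this section records the transitions it has seen on a grid and acts as though no others can occur. It refines the grid only when even this optimistic model offers no way to satisfy the specification.

\subsection{The Learned Model}
Fix a countable dense subset of $U$. Let $a_1,a_2,\dots$ enumerate the piecewise constant moves with values in this subset and with rational durations and switching times. At \emph{level} $\ell\in\{1,2,\dots\}$ the policy uses the moves $a_1,\dots,a_\ell$ and the open set
\[
\cZ_\ell\triangleq\{(x,s):\|x\|<\ell,\ \dist(x,\R^n\setminus\Omega_s)>1/\ell\}.
\]
The closure of $\cZ_\ell$ is a compact subset of $\cZ$, and every compact subset of $\cZ$ lies in $\cZ_\ell$ for all large $\ell$. Partition $\R^n$ into half-open cubes of diameter $1/\ell$. A \emph{cell} is a product of a cube and an automaton state that meets $\cZ_\ell$.

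A \emph{trial} of a move $a$ starts in $\cZ_\ell$ and applies $a$ to the plant until the move ends or a jump occurs. It is \emph{aborted} as soon as the state leaves $\cZ_\ell$. The trial produces an \emph{entry} $(c,a,c',\lambda)$. Here $c$ is the initial cell, and $c'$ is the final cell, or $\bot$ if the trial was aborted. The \emph{label} $\lambda$ is the cost of the trial, rounded up to a positive multiple of $1/\ell$. The number of possible entries at level $\ell$ has a finite bound $N_\ell$ that does not depend on $f$.

A table $E$ of entries defines a finite game $\cG(E)$. At a cell $c$ the controller picks $a\in\{a_1,\dots,a_\ell\}$. If $E$ has no entry beginning with $(c,a)$, the controller wins. Otherwise an opponent picks such an entry and the game moves to $c'$. The controller loses at $\bot$, wins at terminal cells, and wins an infinite play if its run is accepted. This game can be solved by Theorem~\ref{thm:BL}.

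\subsection{The Learning Policy}
Starting with $\ell=1$ and $E=\emptyset$, the policy repeats the following steps until $S_f$ is reached.
\begin{enumerate}
\item \emph{Plan.} While the current state is outside $\cZ_\ell$, or its cell is not winning in $\cG(E)$, increase $\ell$ by one and empty $E$.
\item \emph{Act.} Perform the trials prescribed by a winning strategy for $\cG(E)$ until one of them produces an entry that is not in $E$. Add this entry to $E$, also if the trial reached $S_f$. We call this an \emph{update}.
\item \emph{Recover.} Apply one move of the recovery policy.
\end{enumerate}
Step 1 terminates because every cell is winning when $E$ is empty. Steps 1 and 2 use neither $f$ nor $g$.

\subsection{Convergence Results}
The next lemma shows that, at a fine enough level, a robust strategy can be copied in the learned game, whatever data have been collected.

\begin{lemma}\label{lem:copy}
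Let Assumption~\ref{as:ROI} hold, and let $\sigma$ be a $(\delta,\cK,\cM)$-robust strategy from a compact set $\cK_0\subseteq\cX$. There is $\ell^*$ such that the following holds for every $\ell\geq\ell^*$ and every table $E$ produced by level-$\ell$ trials started in $\cX$. Each $\xi\in\cK_0$ lies in $\cZ_\ell$, and from its cell the controller has a strategy in $\cG(E)$ that avoids $\bot$. Each play of this strategy has the same run as an initial part, or the whole, of a $\delta$-play of $\sigma$ from $\xi$, with labels equal to the charges.
\end{lemma}

\begin{proof}
Let $a=(u,T)\in\cM$ be $\delta$-admissible in $\cK$ at $(x,s)$, with $z$ and $\bar t$ as in Definition~\ref{def:move}. For $\eta>0$, the enumeration contains a move $a'=(u',T')$ with
\[
T-\eta\leq T'\leq T,\qquad\|u'-u\|_{L^2(0,T')}\leq\eta.
\]
Let $z'$ be the solution under $a'$ from a point $x'\in B(x,\eta)$. Let $L$ bound $\|f\|$, $\|g\|$, and their Lipschitz constants on the projection of $\cK$ to $\R^n$. For $t\leq\min\{\bar t,T'\}$, and as long as $\|z'-z\|\leq\delta$, Gr\"onwall's inequality gives
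\[
\|z'(t)-z(t)\|\leq\eta\big(1+L\sqrt T\big)e^{L(T+\|u\|_{L^1})}.
\]
For $T'\leq t\leq\bar t$ we also have
\[
\|z(t)-z(T')\|\leq L\big(\eta+\sqrt\eta\,\|u\|_{L^2}\big).
\]
The set $\cM$ is finite and $q$ is uniformly continuous on $\cK$. We can therefore fix one $\eta$, independent of $a$ and $(x,s)$, such that $z'$ exists on $[0,\min\{\bar t,T'\}]$ and, for all $t\leq\bar t$ and $t'=\min\{t,T'\}$,
\begin{gather}
\|z'(t')-z(t)\|\leq\delta/2,\label{eq:close}\\
\Big|\int_0^{t'}r(z',s,u')-\int_0^tr(z,s,u)\Big|\leq\delta/2.\label{eq:closecost}
\end{gather}
Choose $\ell^*$ so that $1/\ell^*\leq\min\{\eta,\delta/2\}$, $\cK_0\cup\cK\cup\cJ\subset\cZ_{\ell^*}$, and each $a\in\cM$ has such an approximation $a'$ among $a_1,\dots,a_{\ell^*}$.

For $\ell\geq\ell^*$, the controller maintains a virtual $\delta$-play of $\sigma$ that starts at $\xi$ and whose current state $(x,s)$ lies in the current cell $c$. When $\sigma$ prescribes $a$, the controller picks $a'$. Suppose that the opponent answers with an entry $(c,a',c',\lambda)\in E$. This entry came from an actual trial started at some $(x',s)\in c\cap\cX$, so $\|x'-x\|\leq\eta$.

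By \eqref{eq:close} and $\delta$-admissibility, that trial ended no later than $\bar t$ and flowed inside $\cK$. If it jumped, it landed in $\cJ$. Hence it was not aborted, and $c'\neq\bot$. Its end state lies in $\cX$ by invariance. Take its path, and extend it by a constant on $[T',T]$ if it did not jump. By \eqref{eq:close} this is a $\delta$-response to $a$ at $(x,s)$. By \eqref{eq:closecost} and $1/\ell\leq\delta/2$, the label $\lambda$ is a valid charge for it. The controller appends this response to the virtual play, whose state now lies in $c'$.
\end{proof}

We can now state the main result, which solves Problem~\ref{prob:main}.

\begin{theorem}\label{thm:main}
Let $f$ and $g$ be locally Lipschitz and let Assumptions~\ref{as:ROI} and~\ref{as:rec} hold. Suppose that either
\begin{enumerate}
\item[(a)] $\cA$ is a recurrence automaton, such as that of an scLTL formula, and is realizable on $\cX$; or
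\item[(b)] $\cA$ is arbitrary and is robustly realizable on $\cX$.
\end{enumerate}
Then every maximal solution of \eqref{eq:H} from $\xi_0$ under the learning policy satisfies $\cA$. Only finitely many updates and recovery moves occur.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:robust}, case (a) reduces to case (b). Trials stay in $\cl\cZ_\ell\cup\cJ$ and recovery moves are admissible. The solution therefore exists throughout each of them and remains in $\cZ$, and hence in $\cX$.

Step 1 is always entered from the compact set $\cK_0=\{\xi_0\}\cup(\cK_r\cap\cX)$. Take a strategy $\sigma$ for $\cK_0$ from robust realizability, and let $\ell^*$ be given by Lemma~\ref{lem:copy}. For $\ell\geq\ell^*$ the copied strategy wins $\cG(E)$, because each of its plays either ends at an untried pair $(c,a)$ or has an accepted run. Step 1 thus never raises the level beyond $\ell^*$. It follows that there are at most $N_1+\dots+N_{\ell^*}$ updates, and at most as many recovery moves.

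If $S_f$ is reached, we are done. Otherwise Step 2 is entered for a last time and never left. From then on every trial produces an entry already in $E$. These entries form a play of $\cG(E)$ that follows a winning strategy. Hence none of these trials is aborted, and the run is accepted.

It remains to check that time diverges. In the final phase the state and the input are bounded, and so is $\|\dot x\|$. A trial without a jump lasts at least as long as the shortest of the finitely many moves in use. Between consecutive jumps, the state travels from one compact ROI to a disjoint one, which takes a time bounded away from zero. Infinitely many trials therefore take infinite time.
\end{proof}

\begin{remark}\label{rem:compare}
The hybrid system of \cite{CohenBelta21} requests one observation at each automaton state. It corresponds to \eqref{eq:H} for the automaton in which that observation is active, the negated ones are forbidden, and the others are self-loops. The results of \cite{CohenBelta21} are stated without restriction on the safe initial state. Read in this way, and for compact targets, they imply our hypotheses. The optimal policies of \cite[Prop.~1]{CohenBelta21} reach the interior of each requested ROI safely, which gives realizability. Under the hypotheses of \cite[Thm.~3]{CohenBelta21}, the actor-critic run until the next jump is a recovery policy. For this role it would suffice that the actor-critic safely enter a known compact subset of $\Omega_s$ of \emph{any} size, so $\iota$ need not be small. Under Proposition~\ref{prop:safeguard}, the excitation, gain, rank, and value function assumptions are not needed at all.
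\end{remark}

\begin{remark}\label{rem:necessary}
For scLTL the hypotheses of case (a) are necessary. Suppose that the moves of some model-free policy are admissible and enforce the formula from every state of $\cX$. Then the formula is realizable. Every accepted run from a nonterminal state contains a jump, so the moves up to the first forced jump concatenate to a recovery move with $\cK_r=\cJ$.
\end{remark}

\subsection{Approximate Optimality}
Now let $\cS=\emptyset$, and suppose that the task is executed repeatedly from $\xi_0$. Let $V$ be the infimum, over all strategies that satisfy $\cA$ from $\xi_0$ with admissible moves, of the worst-case total cost of an exact play. This benchmark knows $f$ and optimizes over the accepting words as well as the inputs.

We modify the policy in three ways. The level and the table are kept between executions. Step 2 uses a winning strategy that minimizes the worst-case sum of labels, which exists because the labels are positive multiples of $1/\ell$. Finally, after the $K$th execution, if
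\begin{equation}\label{eq:schedule}
K\geq\ell\,(N_1+\dots+N_{\ell+1}),
\end{equation}
then the level is raised by one and the table is emptied.

\begin{theorem}\label{thm:opt}
Let Assumptions~\ref{as:ROI} and~\ref{as:rec} hold, let $\cS=\emptyset$, and let $\cA$ be realizable on $\cX$. Then every execution of the modified policy satisfies $\cA$. For each $\varepsilon>0$, the fraction of the first $K$ executions with cost above $V+\varepsilon$ tends to zero as $K\to\infty$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies to each execution, since Lemma~\ref{lem:copy} holds at all levels $\ell\geq\ell^*$. In particular, levels above $\ell^*$ are entered only through \eqref{eq:schedule}. The level tends to infinity. When it equals $\ell>\ell^*$, at most $N_1+\dots+N_\ell\leq K/(\ell-1)$ of the first $K$ executions have contained an update. It thus suffices to bound the cost of executions without an update at high levels.

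We may assume $V<\infty$. Apply Lemma~\ref{lem:reach} with $\cY_0=\{(\xi_0,\emptyset,0)\}$ and
\[
\cT=\{(\xi,\Sigma,b):\xi\text{ terminal},\ b<V+\varepsilon\}.
\]
This gives a robust strategy whose $\delta$-plays all terminate with total charge below $V+\varepsilon$. The same bound holds for their initial parts, since these can be completed by exact responses, whose charges are nonnegative. By Lemma~\ref{lem:copy}, at all high enough levels the controller can win $\cG(E)$ from the cell of $\xi_0$ with a label sum below $V+\varepsilon$. An execution without an update is a single play of the minimizing strategy, and its cost is at most its label sum.
\end{proof}

\section{Sharpness of the Assumptions}\label{sec:sharp}
In this section $U=\R^m$, and jumps occur at first contact with an active ROI when a policy is run. We use one property of model-free policies: if two drifts agree at all points visited up to time $t$ under one of them, then the two solutions agree up to time $t$.

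\subsection{Specifications Outside the Recurrence Class}
The following theorem shows that case (a) of Theorem~\ref{thm:main} extends to no other automaton, whatever policy is used.

\begin{theorem}\label{thm:converse}
Suppose that $\cA$ is not a recurrence automaton. Then there are ROIs in $\Omega=\R^3$, a map $g$, an initial state, a compact set $\cX$, and Lipschitz drifts $f_\nu$, $\nu\in[2,3)$, with the following properties. For every $\nu$, the set $\cX$ is invariant, Assumptions~\ref{as:ROI} and~\ref{as:rec} hold with the same recovery policy, and $\cA$ is realizable on $\cX$. Yet every model-free policy fails to satisfy $\cA$ for all but countably many $\nu$.
\end{theorem}

\begin{proof}
Let $C\subset C'$ be cycles with $C\in\cS$ and $C'\notin\cS$, and fix $s\in C$. If $\{s\}\in\cS$, replace $C$ by $\{s\}$. Choose three words in which every letter is active when it is read. The word $w_0$ leads from $s_0$ to $s$. The words $w_1$ and $w_2$ lead from $s$ back to $s$, through exactly the states of $C$ and of $C'$, respectively. We first treat the case $C\neq\{s\}$, in which $\{s\}\notin\cS$. The system below can repeat $w_1$ forever only if one coordinate is set exactly to $\nu$.

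\emph{Dynamics.} With $\nu_k=2^{-k}\lfloor2^k\nu\rfloor$, define
\[
\psi_\nu(y)\triangleq\sup_{k\geq0}\min\{2^{-k},(|y-\nu_k|-2^{-k})_+\}.
\]
This function is $1$-Lipschitz, vanishes only at $\nu$, and equals $1$ outside $(0,4)$. The supremum is attained and each $\nu_k$ is dyadic. Hence, for fixed $y$, the quantity $\psi_\nu(y)$ takes only countably many values as $\nu$ varies.

Let $\mathbb T=\R/10\mathbb Z$, with differences measured along the circle. Use coordinates $(\theta_1,\theta_2,y)\in\mathbb T^2\times(-5,8)$ on a neighborhood of a torus in $\R^3$, and set
\begin{align*}
\dot\theta_1&=\chi(y)\min\{1,\ |\theta_1-3|+\psi_\nu(y),\ |\theta_1-5|+d(\theta_2)\},\\
\dot\theta_2&=\chi(y)\big(\alpha(\theta_2)+\gamma(\theta_1,\theta_2)u_1\big),\\
\dot y&=(-y)_+-(y-5)_++\beta(\theta_1,y)u_2.
\end{align*}
Here $\chi(y)=\min\{1,(y+2)_+\}$ and $d(\theta_2)=\dist(\theta_2,\mathbb T\setminus(3,6))$. The function $\alpha$ is Lipschitz, with $\alpha=1$ on $[0,3]$ and $\alpha(6)=-1$. The function $\gamma$ is the distance to
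\[
\{\theta_2\in[0,3]\}\cup\{\theta_2=6,\ \theta_1\notin(2,4)\},
\]
and $\beta$ is the distance to the complement of $(0,1)\times(-1,6)$. Extend the vector fields to $\R^3$ using a cutoff that equals one for $-4\leq y\leq7$. The initial state is $(0,4,-4)$.

\emph{Regions.} For the successive letters of $w_0$, $w_1$, and $w_2$, choose disjoint nondegenerate closed intervals $I$, in increasing order, inside $(-4,-3)$, $(0,3)$, and $(6,9)$, respectively. Assign to each letter the box
\begin{align*}
&\mathbb T^2\times I&&\text{for }w_0,\\
&[1.5,5.5]\times I\times[-3,7]&&\text{for }w_1,\\
&I\times\mathbb T\times[-3,7]&&\text{for }w_2.
\end{align*}
These boxes are compact and disjoint. Let $\cR_o$ be the union of the boxes labeled $o$, or a separate distant ball if there are none.

\emph{Invariance.} While $\theta_1\notin(2,4)$, the input has no effect on $\theta_2$ at $\theta_2=3$ or $\theta_2=6$, and the drift there points into $[3,6]$. Also, $\theta_1$ cannot move past $5$ unless $\theta_2\in(3,6)$. Hence the compact set
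\begin{multline*}
P=\big(\{(0,4)\}\times[-4,-2]\big)\\
\cup\big(\{\theta_1\in[2,5]\text{ or }\theta_2\in[3,6]\}\times[-2,6]\big)
\end{multline*}
is invariant. In $P$, each row of boxes is crossed in the forward direction, through the interiors, regardless of the input. Every solution thus reads $w_0$ and then whole copies of $w_1$ and $w_2$, without interleaving them. The position in $P$ determines the automaton state, except on the entry face of a box, where we allow the states before and after the jump. These pairs form a compact invariant set $\cX\subset\cZ$. Applying $u=0$ for one unit of time is a recovery policy.

\emph{Realizability.} If $y=\nu$ and $\theta_1\in(2,3]$, then $\theta_1$ stays in $(2,3]$ forever. The input $u_1$ can then drive $\theta_2$ around the circle indefinitely, which repeats $w_1$ and is accepted. From any other state of $\cX$, steer $\theta_2$ to $4$ and hold it there. Then $\theta_1$ either settles in the situation just described or keeps circulating. In the second case, use $u_2$ to set $y=\nu$ during a passage through $\theta_1\in(0,1)$ with $y\in(-1,6)$, which leads to that situation.

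\emph{Failure of learning.} Fix a model-free policy, and let $y_k$ be the value of $y$ when $\theta_1$ enters $(2,4)$ for the $k$th time. The drift depends on $\nu$ only where $\theta_1\in(2,4)$ and $y\in(0,4)$. During a passage through $(2,4)$, the coordinate $y$ is either constant or stays outside $(0,4)$. Hence $y_k$ is determined by $\psi_\nu(y_1),\dots,\psi_\nu(y_{k-1})$. By induction, $y_k$ takes only countably many values as $\nu$ varies.

For all $\nu$ outside a countable set we therefore have $y_k\neq\nu$ for every $k$. Each passage then lasts a finite time. As $\theta_2$ can cross $6$ in the forward direction only during a passage, each lap of $\theta_1$ contains finitely many copies of $w_1$. A solution that exists for all time thus either reads $w_2$ infinitely often or eventually rests at $s$. The set of states visited infinitely often is $C'$ or $\{s\}$, and both are rejecting.

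If $C=\{s\}$, freeze $\theta_2=4$, restrict $P$ accordingly, and delete the last term of the minimum in $\dot\theta_1$. Setting $y=\nu$ now leaves the automaton at $s$ forever, which is accepted. The same counting argument shows that, for all but countably many $\nu$, the policy reads $w_2$ infinitely often.
\end{proof}

\subsection{The Need for Recovery}
Assumption~\ref{as:rec} does not follow from realizability. In fact, the strict inequality in \eqref{eq:CBF} cannot be relaxed even at a single point.

\begin{proposition}\label{prop:norecovery}
There are a disk $\Omega\subset\R^2$, a compact ROI, a map $g$, an initial state, and a family of Lipschitz drifts with the following properties. For every drift, $\Diamond o$ is realizable on $\cZ$, and \eqref{eq:CBF} holds except at one point, where $\nabla h_sf=0$. Every model-free policy fails for some drift in the family.
\end{proposition}

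\begin{proof}
Let $\Omega=\{20x_1-\|x\|^2>0\}$ and $\cR_o=B((10,0),1)$. The triangle $D=\{|x_2|\leq2x_1\leq2\}$ lies in $\Omega$, except for its vertex $0\in\partial\Omega$. For $x_1>0$ put $\rho=-\ln x_1$ and $y=x_2/x_1$. Define the open sets
\[
I_k=\{2k<\rho<2k+1,\ |y|<1\},\qquad k\geq1.
\]
Let $D_0=D\setminus\bigcup_kI_k$, and let $g(x)$ be $\min\{1,\dist(x,D_0)\}$ times the identity. For a sequence of signs $\omega=(\omega_k)_{k\geq1}$, set
\[
f_\omega(x)=-x+\omega_k\pi|\sin\pi\rho|\min\{|x_2|,3x_1\}\,[0,\,1]^T
\]
on the $k$th \emph{gate} $\{2k+1\leq\rho\leq2k+2\}$, and $f_\omega(x)=-x$ elsewhere. These maps are continuous, with partial derivatives bounded uniformly in $k$, so they are Lipschitz. On $\partial\Omega$ the matrix $g$ is invertible except at $0$, where $f_\omega$ and $g$ vanish.

On $D_0\setminus\{0\}$ the input has no effect and $\dot\rho=1$. There, $y$ is constant outside the gates, and $\dot y=\omega_k\pi|\sin\pi\rho|\,|y|$ in the $k$th gate. Unless the state leaves $D$, crossing this gate multiplies $y$ by $e^2$ if $\omega_ky>0$ and by $e^{-2}$ otherwise.

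From $D_0\setminus\{0\}$, the free motion therefore leaves $D$ or enters some $I_k$. From $I_k$, steering to $y=\omega_k/2$ makes the next gate push the state out of $D$. The open set $\Omega\setminus D$ is connected and $g$ is invertible on it, so $\Int\cR_o$ can then be reached. This proves realizability.

Now start a model-free policy in $I_1$. Until $\rho$ first equals $2k+1$, the solution does not depend on $\omega_k,\omega_{k+1},\dots$. At that time choose $\omega_k$ so that $\omega_ky\leq0$, and choose it arbitrarily if that time never comes. Then no gate increases $|y|$. Between gates, $\dot y=0$ for $1\leq|y|\leq2$. Also $\dot\rho=1$ in $D$ for $0\leq\rho\leq2$. Hence $|y|\leq1$ and $\rho\geq2$ at all times, and $\cR_o$ is never reached.
\end{proof}

\section{Examples}\label{sec:examples}
The following examples show that the hypotheses of Theorem~\ref{thm:main} can be checked without identifying the drift. They are analytical, and we report no simulations.

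\paragraph*{The system of \cite{CohenBelta21}}
There $n=2$, the ROIs are five disjoint disks, and
\[
g(x)=\operatorname{diag}(\sin2x_1+2,\ \cos2x_1+2).
\]
Let $\Omega$ be an open disk containing the ROIs and $x_0$. Take $h_s$ to be the product of the quadratics defining $\Omega$ and the exteriors of the forbidden disks. Since $g$ is invertible, \eqref{eq:CBF} holds and a model-based controller can follow any smooth path. In particular, it can pass from any disk to any other without touching a third. Every automaton state has a path to acceptance, so the formula is realizable on $\cZ$. Theorem~\ref{thm:main}(a) gives satisfaction for \emph{every} locally Lipschitz drift, whereas the simulation in \cite{CohenBelta21} uses an exact basis and prerecorded data.

\paragraph*{An underactuated system}
Let $\Omega=\{x\in\R^2:1<\|x\|<2\}$, $U=\R$, and $g(x)=x$, so that only the radius is actuated. Suppose that all we know about $f$ is that the polar angle $\theta$ has positive rate on $\cl\Omega$. Consider
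\[
\square\Diamond o_1\wedge\square\Diamond o_2\wedge\Diamond\square\neg o_3,
\]
whose automaton stores the last observation and is not a recurrence automaton. Assume that a smooth closed curve $\|x\|=\rho(\theta)$ in $\Omega$ meets the interiors of $\cR_{o_1}$ and $\cR_{o_2}$ and misses $\cR_{o_3}$. No observation is forbidden, and Proposition~\ref{prop:safeguard} applies with $h_s=(\|x\|^2-1)(4-\|x\|^2)$.

For robust realizability, hold $u=\pm M$ for a time $T$, with sign opposite to that of $e=\|x\|-\rho(\theta)$. For large $M$, both $\|x\|$ and $e$ then change in the direction of $u$ at a bounded rate of at least one. Given $\cK_0$, take $T$ small and then $\delta$ much smaller than $T$. Moves cut short by a jump are separated by full moves. Each full move advances $\theta$ by a fixed amount, and it reduces $|e|$ by at least $T/2$ until $|e|=O(T)$. Thus every $\delta$-play stays in a compact subset of $\Omega$ and eventually circulates in a thin neighborhood of the curve. Theorem~\ref{thm:main}(b) applies, although the policy knows neither $M$, $T$, nor the curve.

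\section{Conclusion and Future Work}\label{sec:conclusion}
For trap-free systems with compact targets and a recovery policy, we showed that the drift need not be known in order to satisfy an scLTL formula, or any recurrence specification, on the first run. Outside the recurrence class this fails for every automaton, and robust realizability restores it. In the scLTL case, the sufficient conditions of \cite{CohenBelta21} are thereby replaced by conditions that are also necessary.

The result has clear limits. It assumes exact measurements and realizability on a whole invariant set, not only at the initial state. The level at which learning stops depends on the unknown system, so we obtain no a priori bound on the time to acceptance, and Theorem~\ref{thm:opt} comes without a rate. Natural next steps are to allow measurement noise and to replace the uniform grid by an adaptive one. It would also be useful to let an efficient actor-critic propose the moves, with the learned game acting as its supervisor.

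\begin{thebibliography}{99}
\bibitem{Belta_book} C.~Belta, B.~Yordanov, and E.~Aydin Gol, \emph{Formal Methods for Discrete-Time Dynamical Systems}. Springer, 2017.
\bibitem{Tabuada_book} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{Liu17} J.~Liu, ``Robust abstractions for control synthesis: Completeness via robustness for linear-time properties,'' in \emph{Proc. HSCC}, 2017.
\bibitem{LiSunLiu} Y.~Li, Z.~Sun, and J.~Liu, ``A specification-guided framework for temporal logic control of nonlinear systems,'' arXiv:2104.01385, 2021.
\bibitem{CohenBelta21} M.~H. Cohen and C.~Belta, ``Model-based reinforcement learning for approximate optimal control with temporal logic specifications,'' in \emph{Proc. HSCC}, 2021. arXiv:2101.07156.
\bibitem{CohenBelta23} M.~H. Cohen and C.~Belta, ``Safe exploration in model-based reinforcement learning using control barrier functions,'' \emph{Automatica}, vol.~147, 110684, 2023.
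\bibitem{CohenSerlin23} M.~H. Cohen, Z.~Serlin, K.~Leahy, and C.~Belta, ``Temporal logic guided safe model-based reinforcement learning: A hybrid systems approach,'' \emph{Nonlinear Analysis: Hybrid Systems}, vol.~47, 2023.
\bibitem{Kanellopoulos21} A.~Kanellopoulos \emph{et al.}, ``Temporal-logic-based intermittent, optimal, and safe continuous-time learning for trajectory tracking,'' arXiv:2104.02547, 2021.
\bibitem{STT} A.~A. Bayezeed, R.~Das, and P.~Jagtap, ``Spatiotemporal tubes based controller synthesis against omega-regular specifications for unknown systems,'' arXiv:2503.08337, 2025.
\bibitem{Dorsey26} A.~Dorsey, K.~Garg, and A.~Goel, ``Reach-stabilize control of control-affine systems with unknown affine parameters,'' arXiv:2610.11900, 2026.
\bibitem{Ho21} D.~Ho, H.~M. Le, J.~C. Doyle, and Y.~Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
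\bibitem{Hashimoto22} K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio, and D.~V. Dimarogonas, ``Learning-based symbolic abstractions for nonlinear control systems,'' \emph{Automatica}, vol.~146, 2022.
\bibitem{Prajapat25} M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.
\bibitem{FuTopcu14} J.~Fu and U.~Topcu, ``Probably approximately correct MDP learning and control with temporal logic constraints,'' in \emph{Robotics: Science and Systems}, 2014.
\bibitem{Yang22} C.~Yang, M.~L. Littman, and M.~Carbin, ``On the (in)tractability of reinforcement learning for LTL objectives,'' in \emph{Proc. IJCAI}, 2022.
\bibitem{Rmax} R.~I. Brafman and M.~Tennenholtz, ``R-max: A general polynomial time algorithm for near-optimal reinforcement learning,'' \emph{J. Mach. Learn. Res.}, vol.~3, pp.~213--231, 2002.
\bibitem{Martensson85} B.~M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems \& Control Letters}, vol.~6, pp.~87--91, 1985.
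\bibitem{Teel_book} R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, eds., \emph{Automata, Logics, and Infinite Games}. Springer, 2002.
\bibitem{Landweber69} L.~H. Landweber, ``Decision problems for $\omega$-automata,'' \emph{Math. Systems Theory}, vol.~3, pp.~376--384, 1969.
\bibitem{MannaPnueli} Z.~Manna and A.~Pnueli, ``A hierarchy of temporal properties,'' in \emph{Proc. PODC}, 1990.
\bibitem{BuchiLandweber69} J.~R. B\"uchi and L.~H. Landweber, ``Solving sequential conditions by finite-state strategies,'' \emph{Trans. Amer. Math. Soc.}, vol.~138, pp.~295--311, 1969.
\bibitem{Bisoffi18} A.~Bisoffi and D.~V. Dimarogonas, ``A hybrid barrier certificate approach to satisfy linear temporal logic specifications,'' in \emph{Proc. American Control Conference}, 2018.
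\end{thebibliography}

\end{document}
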